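# Inferring mixtures of conjunctive causal models of cancer progression from noisy cross-sectional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for reconstructing cancer progression usually assume that all tumors follow one model. Real cohorts mix subtypes, which may acquire the same alterations in opposite orders, and the resulting mixture models are fitted by heuristics. We prove that a mixture of a fixed number of conjunctive networks of bounded in-degree can be learned in total variation, in polynomial time, from genotypes with known error rates. The networks are unknown, may have any treewidth and need not share a temporal order. No separation, positivity or genericity is assumed. We also show that marginals of an order depending only on the number of subtypes determine the mixture, whatever the in-degree. Finally, when each event has boundedly many prerequisites and the parameters are bounded away from 0 and 1, logarithmically many samples recover the model of each subtype up to a constant number of exceptions, which cannot be avoided. This last result allows hidden events and unknown false negative rates.

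## Introduction

A tumor develops by accumulating somatic alterations, and some of them can occur only after others. Most patients are sampled once, so these dependencies must be inferred by comparing different tumors. The comparison is straightforward only if the tumors obey the same constraints. A cohort with one diagnosis often contains several molecular subtypes, and the subtype of each patient is unknown.

The basic model is the oncogenetic tree of Desper *et al.* [1], extended to observation errors in [2]. Olde Loohuis *et al.* [3] based its reconstruction on Suppes' notion of *probability raising* [4], and proved that their algorithm, CAPRESE, converges to the correct tree. They pointed to confluent progressions, unobserved causes and the classification of progression types as further goals. Confluences are described by conjunctive Bayesian networks [5]. Heterogeneity is described by mixtures [6, 7], but these are fitted by variants of expectation maximization, with no guarantee of reaching the generating model. Heterogeneity remains a recognized obstacle to interpreting progression models [8].

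Learning theory covers some special cases. Mixtures of $k$ product distributions, that is, of networks without arcs, can be learned in polynomial time for fixed $k$ with no further assumption [9, 10]. The results for dependent variables known to us need more. Anandkumar *et al.* [11] require rank conditions, small separators and a variable that is isolated in every component. Mossel and Roch [12] require very different trees. Gordon *et al.* [13] require separated parameters on one known graph.

In this paper we treat mixtures of conjunctive networks whose graphs are unknown and unrelated. The main difficulty is that a late event of one subtype may be an early event of another, so no order of the events is valid for the whole cohort. Our method has two ingredients.

The first makes use of the conflict. A tumor that has an effect without its cause cannot belong to a subtype containing that arc. If arcs from several subtypes form a cycle, then in every tumor either all events of the cycle have the same state, or some subtype is excluded. A cycle therefore behaves as a single event, up to problems with fewer subtypes.

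The second is a certificate. Since the arcs are unknown, the algorithm must try wrong ones and recognize when a recursive answer can be trusted. We give checks that correct answers pass, and that only accurate answers can pass.

These ingredients give an identifiability theorem (Theorem 1) and a polynomial-time algorithm (Theorem 2, the main result). A separate argument recovers the individual subtypes (Theorem 3).

Three devices come from earlier work. Cancelling one component by subtracting a multiple of a lower moment is used for product distributions in [10]. Conditioning to obtain independent views of a mixture is used in [11, 13]. Recovering a weighted set family by refining its traces is known from [14, 15].

## Methods

### Problem setting

Let $V$ be a set of $n\ge2$ events. A genotype is a vector $x\in\{0,1\}^V$, and we write $x_S=\prod_{v\in S}x_v$.

**Definition 1 (Conjunctive network).** Take a directed acyclic graph (DAG) with parent sets $\mathrm{pa}(v)$, and independent coins $Z_v\sim\mathrm{Bernoulli}(\theta_v)$ with $\theta_v\in[0,1]$. The associated *network* is the law of
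$$X_v=Z_v\,X_{\mathrm{pa}(v)},\qquad v\in V .$$

Unless stated otherwise, in-degrees are at most $d$, where $d\ge1$. The case $d=1$ gives the trees and forests of [1, 3]. A cohort with $k$ subtypes has law $P=\sum_{j=1}^k w_jQ_j$, where each network $Q_j$ has its own DAG.

We observe independent copies of a vector $Y$, obtained from $X\sim P$ by independent errors with false positive rates $\epsilon_v^+$ and false negative rates $\epsilon_v^-$. Except in Theorem 3, the rates are known and $1-\epsilon_v^+-\epsilon_v^-\ge\kappa>0$.

For a signed measure $G$ on $\{0,1\}^A$ with $A\subseteq V$, let $G_B$ be its marginal on $B\subseteq A$, and let $gG$ be its pointwise product with a function $g$. Put
$$\|G\|=\sum_x|G(x)|,\qquad G[S]=\sum_x x_S\,G(x),\qquad |G|_m=\max_{|S|\le m}|G[S]| .$$
The statistic
$$\prod_{v\in S}\frac{Y_v-\epsilon_v^+}{1-\epsilon_v^+-\epsilon_v^-}\tag{1}$$
is unbiased for the *moment* $P[S]$ and is bounded by $\kappa^{-|S|}$. Thus moments of bounded order can be estimated despite the noise.

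### Probability raising in a heterogeneous cohort

Pooling subtypes can erase probability raising. Let one subtype have the arc $u\to v$, with $\theta_u=3/4$ and $\theta_v=1/3$. Let a second, equally frequent subtype have the roles of $u$ and $v$ exchanged. Their mixture is uniform on $\{0,1\}^2$, so it cannot be told from a single subtype with independent events. Without assumptions, therefore, the target must be $P$ itself.

What survives pooling is that, *within a subtype*, an effect never appears without its cause. For an ordered pair $e=(u\to v)$, define its *violation*
$$\chi_e=(1-x_u)\,x_v .$$

Call $G$ a *$(p,t)$-combination* if it is a real linear combination of networks that uses at most $p$ DAGs, with at most $t$ networks on each. The arcs of these DAGs are the *arcs of $G$*.

**Proposition 1 (Closure).** *Let $G$ be a $(p,t)$-combination. Then so are $x_SG$ and the marginal of $G$ on any set that is ancestral in all its DAGs. Moreover, $\chi_eG$ is a $(p,2t)$-combination, and it is a $(p-1,2t)$-combination if $e$ is an arc of $G$. None of these operations creates new arcs.*

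All proofs are in the Supplementary Materials.

## Results

### Reconciling conflicting temporal orders

Let $D$ be a directed graph on $V$, possibly with cycles. Its *blocks* are its strongly connected components. A set is *closed* if it contains all $D$-ancestors of its elements. For a closed set $A$ and a block $C\subseteq A$, let $A^C$ be the closed set obtained from $A$ by removing $C$ and its descendants.

A *step at $C$* consists of an event $c\in C$, a set $N$ of at most $d$ ancestors of $c$ outside $C$, and a number $\lambda\in[0,1]$. It acts on signed measures on $\{0,1\}^A$ by
$$\mathsf TG=\big((x_c-\lambda x_N)\,G\big)_{A^C}.$$
This is the residual of the hypothesis that $c$ occurs with probability $\lambda$ once $N$ has occurred, and never otherwise. Directly from the definition,
$$\|\mathsf TG\|\le\|G\|,\qquad |\mathsf TG|_m\le2|G|_{m+d},\qquad \chi_e\mathsf TG=\mathsf T(\chi_eG)\quad\text{for }e\text{ inside }A^C.\tag{2}$$

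**Definition 2 (Reducibility).** A signed measure $G$ on a closed set $A$ is *$(0,\zeta)$-reducible along $D$* if $\|G\|\le\zeta$. For $r\ge1$, it is *$(r,\zeta)$-reducible along $D$* if every block $C\subseteq A$ has a step for which $\mathsf TG$ is $(r-1,\zeta)$-reducible along $D$.

By (2), changing $G$ by $\eta$ in norm increases $\zeta$ by at most $\eta$. Define
$$\rho(0,t)=0,\qquad \rho(p,t)=t+\rho(p-1,2^tt).$$

**Proposition 2 (Reducibility of mixtures).**

1. *A $(p,t)$-combination on a closed set, all of whose arcs lie in $D$, is $(\rho(p,t),0)$-reducible along $D$.*
2. *Let $G$ on $A$ be $(r,\zeta)$-reducible along $D$. If $D^*\supseteq D$ and $A^*\subseteq A$ is closed in $D^*$, then $G_{A^*}$ is $(r,\zeta)$-reducible along $D^*$.*

The next identity treats a block as one event. Let $\mathbf 0$ and $\mathbf 1$ be the point masses at the two constant states of a block $C$. Given a step at $C$, let $\mathsf K$ extend a measure by giving $C$ the state $\mathbf 1$ with probability $\lambda x_N$, and the state $\mathbf 0$ otherwise.

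**Proposition 3 (Decomposition).** *Let $C$ be a block disjoint from $B$, where $B$ and $B\cup C\subseteq A$ are closed, and fix a step at $C$. One can compute $2(|C|-1)$ triples $(e_l,\psi_l,z_l)$, where $e_l$ is an arc of $D$ inside $C$, $\psi_l$ is the indicator of a partial genotype on $C$, and $z_l\in\{\mathbf 0,\mathbf 1\}$, such that every signed measure $G$ on $A$ satisfies*
$$G_{B\cup C}=\mathsf KG_B+(\mathsf TG)_B\otimes(\mathbf 1-\mathbf 0)+\sum_l\Big[(\psi_l\chi_{e_l}G)_{B\cup C}-(\psi_l\chi_{e_l}G)_B\otimes z_l\Big].\tag{3}$$

Applying (3) to the blocks in topological order rebuilds $G$ from its total mass, its residuals and its violations. This lets us compare a combination with a measure that is only known to be reducible, possibly along a wrong graph.

**Proposition 4 (Comparison).** *Let $G$ be a $(p,t)$-combination on $V$, and let $H$ on $V$ be $(r,\zeta)$-reducible along some $D$. Put $r'=r+\rho(p,2^rt)$. Suppose that $|G-H|_{r'd}\le\zeta$, and that $\|\chi_e(G-H)\|\le\zeta$ for every arc $e$ of $D$ or of $G$. Then*
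$$\|G-H\|\le(9n)^{r'}\zeta .$$

**Theorem 1 (Identifiability from small marginals).** *There is a constant $a=a(p,t)$ such that every $(p,t)$-combination $G$ on at most $n$ events satisfies*
$$\|G\|\le n^{a}\,|G|_{ad}.$$
*Moreover, $|G|_a=0$ implies $G=0$, with no bound on the in-degree.*

The difference of two mixtures of $k$ networks is a $(2k,1)$-combination. Hence mixtures of $k$ arbitrary conjunctive networks are determined by their marginals of an order that depends only on $k$.

### Learning the genotype distribution

An *explicit measure* is a sum $H=\sum_{i=1}^s f_iR_i$, where the $R_i$ are networks and the $f_i$ are functions with values in $[-1,1]$, given by circuits. It is *aligned with $D$* if, for every arc $u\to v$ of every $R_i$, the event $u$ is a $D$-ancestor of $v$.

**Proposition 5 (Explicit computations).** *In time polynomial in the size of $H$, in $1/\eta$ and in the inverse failure probability, one can estimate $\|H\|$ and any moment of $H$ within $\eta$. If $H$ is aligned with $D$ and $B$ is closed, one can also compute an aligned explicit measure within $\eta$ of $H_B$ in norm.*

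**Proposition 6 (Completion).** *Fix $p$ and $t$. Let $G$ be a $(p,t)$-combination on $V$ with $\|G\|\le1$. Suppose we are given:*

- *a graph $D$ containing the arcs of $G$;*
- *the moments of $G$ up to a suitable order $O(d)$, within $\eta$;*
- *for each $e\in D$, an explicit measure $H_e$ aligned with $D$ such that $\|\chi_eG-H_e\|\le\eta$.*

*Then we can compute an explicit $H$, aligned with $D$, such that $\|G-H\|\le n^{O(1)}\eta$. The time is polynomial in $n^d$, $1/\eta$, the input size and the inverse failure probability.*

If $D$ misses some arcs of $G$, or the $H_e$ are inaccurate, the procedure still stops within the same time. It then either fails or returns some aligned explicit measure.

Algorithm 1 finds $D$ and the $H_e$ recursively. It uses $r=\rho(k,4^k)$, an order $m=O_k(d)$ and tolerances $\zeta_0\le\dots\le\zeta_k$, which are fixed in the proof. The initial call has $\pi=1$, $p=k$ and the complete directed graph.

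**Algorithm 1.** $\mathrm{Learn}(\pi,p,D)$, where $\pi$ is a product of $k-p$ violations and the target is $G=\pi P$.

1. If $p=0$, set $H=0$, delete all arcs of $D$ and go to step 4.
2. [Arc filter] For every $e\in D$, compute $H_e=\mathrm{Learn}(\chi_e\pi,p-1,D)$, using a copy of $D$. Delete from $D$ the arcs whose call failed. Repeat until no arc is deleted.
3. [Completion] Compute $H$ from $D$ and the $H_e$ by Proposition 6. Fail if that procedure fails.
4. [Certificate] Return $H$ if the following checks pass, and fail otherwise:
   - (a) $|G-H|_m\le\zeta_p$;
   - (b) $\|\chi_eH-H_e\|\le\zeta_p$ for every $e\in D$;
   - (c) $\pi'H$ is $(r,\zeta_p)$-reducible along $D$ for every product $\pi'$ of at most $k$ violations.

A call on a wrong arc may exclude no subtype, and its graph may then lose true arcs. The certificate ensures that even such a call can return only an accurate answer.

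**Theorem 2 (Polynomial-time learning).** *For every $k$ there is a constant $c_k$ with the following property. Let $P$ be any mixture of $k$ conjunctive networks of in-degree at most $d$, and let $0<\varepsilon,\delta<1/2$. From*
$$(n/\kappa)^{c_kd}\,\varepsilon^{-2}\log(1/\delta)$$
*noisy genotypes, and in time $(n/(\kappa\varepsilon\delta))^{c_kd}$, Algorithm 1 returns with probability at least $1-\delta$ an explicit measure $H$ with $\|P-H\|\le\varepsilon$. The normalized positive part of $H$ is within $2\varepsilon$ of $P$ and can be sampled in expected time of the same form.*

The estimate concerns the *error-free* genotypes. It approximates the probabilities of all their properties simultaneously, including conjunctions of many events, for which (1) can have exponentially large variance.

### Reconstructing the model of each subtype

We now drop the closed-world assumption of [3]. Each subtype is a conjunctive network on $V$ together with any number of hidden events.

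The *clade* of an event $h$ is the set of observed events that equal $h$ or descend from it. For a nonempty $F\subseteq V$, its *length* $\ell_j(F)$ is the sum of $-\log\theta_h$ over the events of subtype $j$ with clade $F$. From now on, a clade is a set of positive length. The moments of subtype $j$ are
$$\mu_j(S)=\exp\Big(-\sum_{F\cap S\ne\emptyset}\ell_j(F)\Big),\tag{4}$$
so $\ell_j$ contains all that the data can reveal about the subtype. If there are no hidden events and all $\theta_v<1$, it gives the causal order: $u$ is a prerequisite of $v$ exactly when every clade containing $u$ contains $v$.

Suppose that the false positive rates are known and at most $1/2$. The false negative rates may be unknown and may depend on both the event and the subtype. Using the denominators $1-\epsilon_v^+$ in (1) gives moments of the same form (4), with extra length on the singletons $\{v\}$. We include this length in $\ell_j$, and write $P[S]=\sum_jw_j\mu_j(S)$.

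**Definition 3 (Regularity).** A length function $\ell$ is *$(L,\tau)$-regular* if each event lies in at most $L$ clades and $e^{-\ell(F)}\in[\tau,1-\tau]$ for every clade $F$.

Regular models can still have unbounded treewidth and out-degree.

**Theorem 3 (Subtype reconstruction).** *Fix $k$ and $L$. There is a constant $R$ with the following property. Let $\tau\le1/4$, and let the $k$ subtypes have weights at least $\tau$ and $(L,\tau)$-regular lengths. From $\tau^{-O(1)}\log(n/\delta)$ samples, in time polynomial in $n$, $1/\tau$ and $\log(1/\delta)$, one can output at most $k$ length functions, each $(L,\tau/2)$-regular, such that the following hold with probability at least $1-\delta$.*

1. *Every subtype agrees with some output, and every output with some subtype, within $\tau/4$ on all but at most $R$ sets.*
2. *Suppose in addition that all clades have at most $b$ events, with $b$ known, and that any two subtypes differ by at least $\tau$ on at least $Rb^3$ sets. Then the outputs correspond bijectively to the subtypes, and there are no exceptional sets.*

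Agreement within $\tau/4$ implies that a set is a clade of both models or of neither. Higher accuracy is obtained by decreasing $\tau$. The two-event example in Methods shows that part 1 must allow some exceptions.

## Discussion

For conjunctive progression with a fixed number of subtypes, heterogeneity does not prevent efficient inference, even when the subtypes contradict each other's temporal order. The reason is a property that CAPRESE also relies on: an effect has probability zero in the absence of its cause. In a homogeneous cohort this identifies causes. In a mixture it excludes subtypes, which makes a recursion possible.

The results are theoretical and have clear limits. Our bound on $c_k$ grows like a tower of exponentials, so Algorithm 1 is not a practical tool. Some growth of the exponent is necessary for statistical query algorithms, even without arcs [10]. Theorem 2 needs known error rates, and its output is not itself a mixture of $k$ networks. We have not obtained polynomial time for unbounded in-degree, although Theorem 1 gives identifiability there. Disjunctive causes and continuous-time models are also left open.

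## Supplementary Materials

### Proofs

**Proof of Proposition 1 (Closure).** In a network, $X_S=1$ exactly when the coins of $S$ and of its ancestors all equal 1. Multiplying by $x_S$ therefore gives a multiple of the network on the same DAG with those parameters set to 1. The marginal on an ancestral set is the network on the induced DAG. Finally, $\chi_e=x_v-x_ux_v$, and $\chi_e$ annihilates every network that has the arc $e$. ∎

**Proof of Proposition 2 (Reducibility of mixtures).**

*Part 1.* Given a block $C$, choose $c\in C$ with no parent in $C$ in the first DAG, and let $N$ be its parent set in that DAG. Then $N\subseteq A^C$. The set $A^C$ is ancestral and does not contain $c$, so its coordinates are independent of $Z_c$. Every network $Q$ on the first DAG therefore satisfies
$$\mathsf TQ=(\theta_c-\lambda)\,(x_NQ)_{A^C}.$$
Choose $\lambda$ to annihilate one of these networks. By Proposition 1, the number of terms on the first DAG falls by one, and the number on every other DAG at most doubles. After $t$ steps, whichever blocks are chosen, a $(p-1,2^tt)$-combination remains. Induction on $p$ gives the claim.

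*Part 2.* We use induction on $r$. The case $r=0$ holds because marginalization does not increase the norm.

A block $C^*\subseteq A^*$ of $D^*$ is a union of blocks of $D$. Choose one of them, $C$, that has no $D$-ancestor in $C^*\setminus C$, and take its step $(c,N,\lambda)$. Then $N$ avoids $C^*$, so this is also a step at $C^*$ for $D^*$. The residual it produces from $G_{A^*}$ is the marginal of $\mathsf TG$ on $(A^*)^{C^*}$, computed in $D^*$. This is a $D^*$-closed subset of $A^C$, so the induction hypothesis applies. ∎

**Proof of Proposition 3 (Decomposition).** We first partition the nonconstant states of $C$.

For the states with $x_c=0$, list $C$ starting at $c$ so that each later event receives an arc from an earlier one. This is possible by strong connectivity. Classify each state by the first listed event that equals 1. The chosen arc into that event is violated.

For the states with $x_c=1$, list $C$ starting at $c$ so that each later event sends an arc to an earlier one. Classify each state by the first listed event that equals 0. The chosen arc out of that event is violated.

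This gives $2(|C|-1)$ classes, with indicators $\psi_l=\psi_l\chi_{e_l}$. Let $z_l$ be the constant state that agrees with $x_c$ on class $l$.

Let $G'$ be the image of $G_{B\cup C}$ under overwriting all coordinates of $C$ by $x_c$. Then $G_{B\cup C}-G'$ is the sum over $l$ in (3). Both $G'$ and $\mathsf KG_B$ are supported on the constant states of $C$ and have marginal $G_B$. On the state $\mathbf 1$, their difference is
$$(x_cG)_B-\lambda x_NG_B=(\mathsf TG)_B,$$
where we used $N\subseteq B\subseteq A^C$. On the state $\mathbf 0$ the difference is the opposite. ∎

**Proof of Proposition 4 (Comparison).** Let $D^*$ consist of $D$ and the arcs of $G$. By Proposition 2(2), $H$ is $(r,\zeta)$-reducible along $D^*$. Apply the corresponding steps to $G-H$. After $r$ steps, the part coming from $H$ has norm at most $\zeta$. The part coming from $G$ is a $(p,2^rt)$-combination with arcs in $D^*$. By Proposition 2(1), $G-H$ is therefore $(r',\zeta)$-reducible along $D^*$.

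Now let $E$ be any signed measure on a $D^*$-closed set, with a step $\mathsf T_C$ at each block. Apply (3) to the blocks in topological order. Since $\mathsf K$ does not increase the norm,
$$\|E\|\le|E[\emptyset]|+2\sum_C\|\mathsf T_CE\|+4n\max_e\|\chi_eE\|,\tag{5}$$
where $e$ ranges over the arcs of $D^*$ inside that set.

Suppose that $E$ is $(s,\zeta)$-reducible, that $|E|_{sd}\le\zeta$, and that all $\|\chi_eE\|\le\zeta$. We claim that $\|E\|\le(9n)^s\zeta$. This is the definition when $s=0$. For $s\ge1$, (2) shows that the residuals satisfy the same hypotheses with $s-1$ and $2\zeta$. Hence (5) gives
$$\|E\|\le\zeta+4n(9n)^{s-1}\zeta+4n\zeta\le(9n)^s\zeta .$$
Take $E=G-H$ and $s=r'$. ∎

**Proof of Theorem 1 (Identifiability from small marginals).** We use induction on $p$, the case $p=0$ being trivial. For each arc $e$ of $G$, the measure $\chi_eG$ is a $(p-1,2t)$-combination. With $a'=a(p-1,2t)$, this gives
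$$\|\chi_eG\|\le2n^{a'}|G|_{a'd+2}.$$
Proposition 4, with $H=0$, $r=0$ and $D$ without arcs, proves the inequality.

For the second assertion, allow $N$ to have any size. The proofs of Propositions 2(1) and 3 are unchanged. We show that vanishing moments up to some order $m$, depending only on the numbers of DAGs and terms, force $G=0$. We use induction on $p$ and then on the number of terms on the first DAG.

Let $D$ consist of the arcs of $G$. If $m$ is large enough, all $\chi_eG$ with $e\in D$ vanish, by the induction on $p$. Go through the blocks in topological order, starting from $G_\emptyset=0$, and use the steps of Proposition 2(1). Suppose $G_B=0$. Then
$$(\mathsf TG)_B=(x_cG)_B .$$
This measure has vanishing moments up to order $m-1$, whatever the size of $N$. It also has fewer terms on the first DAG, and at most twice as many on the others. It is therefore zero when $m$ is large enough, and (3) gives $G_{B\cup C}=0$. ∎

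**Proof of Proposition 5 (Explicit computations).** The distribution $\bar R=s^{-1}\sum_iR_i$ can be sampled and evaluated, and $|H|/\bar R\le s$. Importance sampling therefore estimates the norm and the moments.

If $H$ is aligned and $B$ is closed, then $B$ is ancestral in each $R_i$. The coordinates outside $B$ are then functions of the coordinates in $B$ and of the coins outside $B$. Draw these coins $M$ times, fix the draws, and replace $f_i$ by its average over them. Replace $R_i$ by $(R_i)_B$. The expected error in norm is at most $s/\sqrt M$, and Markov's inequality concludes the proof. ∎

**Proof of Proposition 6 (Completion).** Let $s=\rho(p,t)$, and restrict $\lambda$ to a grid of mesh $\eta$. Any sequence of $s$ steps produces a $(p,2^st)$-combination, because $D$ contains the arcs of $G$. We know its moments, up to the order required by Theorem 1, within $2^s\eta$.

Search exhaustively for a choice of steps as in Definition 2 such that all these estimated moments, for all residuals at depth $s$, are at most $(s+2^s)\eta$ in absolute value. The search examines $(n^d/\eta)^{O(1)}$ sequences. It succeeds, because rounding the steps of Proposition 2(1) leaves residuals of norm at most $s\eta$. By Theorem 1, the residuals at depth $s$ of any successful choice have norm at most $n^{O(1)}\eta$.

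Now estimate the residuals from depth $s$ up to depth 0. At depth $s$, use zero. At smaller depths, apply (3) to the blocks in topological order, with three substitutions:

- Replace the total mass by its estimate, clipped to $[-1,1]$.
- Replace each next residual by its estimate.
- The current residual has the form $(gG)_A$ with a known function $|g|\le1$, and its violations are $(g\chi_eG)_A$. Replace them by $(gH_e)_A$.

All marginals are taken on closed sets and are computed within $\eta$ by Proposition 5. Extension by $\mathsf K$ preserves aligned explicit measures: give $c$ the parents $N$ and parameter $\lambda$, and give each other event of $C$ the parent $c$ and parameter 1. The same holds for extension by $\mathbf 0$ or $\mathbf 1$.

As in (5), each level multiplies the error bound by $O(n)$. Each level increases the size by a polynomial factor, and there are $s=O(1)$ levels. ∎

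**Proof of Theorem 2 (Polynomial-time learning).** Exponents written $O(1)$ depend only on $k$. Put
$$r'=r+\rho(k,2^r4^k),\qquad m=r'd+2k.$$

Each check in step 4 is performed so that it passes if it holds with $\zeta_p/2$, and fails unless it holds with $\zeta_p$. For (a) and (b), this uses Proposition 5 and the estimated moments of $P$. For (c), we search over steps with $\lambda$ on a fine grid and estimate the norms of the residuals. This is possible because $\pi'H$ is aligned with $D$. Every $H_e$ is aligned with a subgraph of $D$, hence with $D$, as step 3 requires. We condition on all estimates being accurate.

*Every returned answer is accurate.* We show that there is $a=a(k)$, independent of the tolerances, such that every call at level $p$ that returns $H$ satisfies
$$\|G-H\|\le n^a\zeta_p .\tag{6}$$

Say that $\pi'$ has *rank $j$* if it is a product of $j$ violations and annihilates at least $j$ of $Q_1,\dots,Q_k$. We prove that
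$$\|\pi'(G-H)\|\le n^{O(1)}\zeta_p$$
for every $\pi'$ of rank $j$, by induction on $p$ and downward induction on $j\le k$.

The measure $\pi'G$ is a $(k,4^k)$-combination that uses only the DAGs of the subtypes not annihilated by $\pi'$. By check (c), $\pi'H$ is $(r,\zeta_p)$-reducible along $D$. By check (a),
$$|\pi'(G-H)|_{r'd}\le2^k\zeta_p.$$
It remains to bound the two kinds of violations in Proposition 4.

- If $e\in D$, write
$$\chi_e\pi'(G-H)=\pi'(\chi_eG-H_e)+\pi'(H_e-\chi_eH).$$
The first term is bounded by the induction on $p$, and the second by check (b). There are no such arcs when $p=0$.
- If $e$ is an arc of a subtype not annihilated by $\pi'$, then $\chi_e\pi'$ has rank $j+1$, and the induction on $j$ applies. There are no such arcs when $j=k$.

Proposition 4, applied to $\pi'G$ and $\pi'H$, completes the inductive step. The induction has depth at most $2k+1$, so the exponent depends only on $k$. Taking $\pi'=1$ gives (6).

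*The initial call returns an answer.* Say that a call $\mathrm{Learn}(\pi,p,D)$ is *valid* if at most $p$ subtypes have $\pi Q_j\ne0$, and $D$ contains all arcs of these surviving subtypes. The initial call is valid. We show by induction on $p$ that valid calls succeed.

If $p=0$, then $G=0$ and all checks pass. Let $p\ge1$. As long as $D$ contains the arcs of the survivors, the recursive call on each such arc is valid, because its violation annihilates a survivor. Hence none of these arcs is ever deleted.

By (6), every remaining $H_e$ is within $\eta=n^a\zeta_{p-1}$ of $\chi_eG$, whether or not $e$ is a true arc. Proposition 6, run with this $\eta$ for $(k,2^k)$-combinations, gives
$$\|G-H\|\le n^{O(1)}\zeta_{p-1}.$$
Checks (a) and (b) therefore hold with tolerance $n^{O(1)}\zeta_{p-1}$. So does (c), since every $\pi'G$ is $(r,0)$-reducible along $D$ by Proposition 2(1). All checks pass if we set $\zeta_p=n^{a'}\zeta_{p-1}$ for a large enough $a'=a'(k)$.

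*Resources.* Set $\zeta_k=\varepsilon n^{-a}$, so that (6) gives $\|P-H\|\le\varepsilon$. The algorithm needs the moments of $P$ up to order $O_k(d)$, within $\varepsilon n^{-O(1)}$. Hoeffding's inequality applied to (1), with a union bound, gives the sample size.

There are $n^{O(k)}$ calls, and circuit sizes grow by a polynomial factor at each of the $k$ levels. A union bound over the randomized computations gives the stated time and failure probability.

Finally, $\|P-H^+\|\le\varepsilon$, and normalizing $H^+$ costs at most another $\varepsilon$. To sample, draw $x$ from $\bar R$ and accept it with probability $H^+(x)/(s\bar R(x))$. ∎

**Proof of Theorem 3 (Subtype reconstruction).** Constants depend only on $k$ and $L$. Put $M=2kL$ and $q=2M^2+1$.

A length function describes independent coins, one per clade, and an event occurs when all clades containing it succeed. Conditioning on $X_S=1$ deletes the clades that meet $S$. Given $X_S=1$, sets of events are independent if no remaining clade meets two of them.

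*Step 1: lengths from moments.* For $\emptyset\ne T\subseteq U$, inclusion–exclusion in (4) gives
$$\sum_{F:\,F\cap U=T}\ell(F)=\sum_{W\subseteq T}(-1)^{|W|}\log\mu\big(W\cup(U\setminus T)\big).\tag{7}$$

Consider a family of nonempty sets in which each event lies in at most $M$ members. Every member $F$ has a *signature*: a set $U$ of at most $M$ events on which the trace of $F$ is nonempty and differs from that of every other member. To build it, choose an *anchor* in $F$. For each other member containing the anchor, add one event on which that member and $F$ differ. For a length function supported on the family, (7) applied to the signature gives $\ell(F)$.

It follows that one $(L,\tau)$-regular function can be recovered from sufficiently accurate moments of order $L+1\le M$. Process the events one at a time, maintaining the nonempty traces of the clades on the events processed. Each trace has a signature of size at most $L$. Adding the new event $v$ to this signature gives, by (7), the lengths of its two possible extensions. Keep those whose estimate exceeds $\tau/2$. The trace $\{v\}$ is tested in the same way, using $v$ and one earlier event from each kept extension containing $v$. Every length is computed directly from (7), so errors do not accumulate.

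*Step 2: isolating classes of similar models.* Take at most $2k$ length functions, each $(L,\tau/2)$-regular, and thresholds $0<\gamma_0<\dots<\gamma_{2k}\le\tau$. We claim that there are an index $h<2k$, a set $S$ of size at most a constant $R_0$, and a partition of the models into classes, with the following properties. Here $\xi=2k\gamma_h$.

1. Models in the same class differ by at most $\xi$ on every set disjoint from $S$.
2. Each class $I$ has polynomials $\phi_1,\dots,\phi_q$ and numbers $\Delta_1,\dots,\Delta_q$ with $(\tau\gamma_{h+1})^{O(1)}\le|\Delta_\sigma|\le1$. Each polynomial is a product of at most $2k$ factors $x_U-\beta$, with $|U|\le M$ and $\beta\in[0,1]$. For every $T$ with $|T|\le M$, a strict majority of the indices $\sigma$ satisfy, for all models $i$,
$$\mathbb E_i[\phi_\sigma\, x_{S\cup T}]=\Delta_\sigma\,\mathbb 1\{i\in I\}\,\mu_i(S\cup T)+O(\xi).\tag{8}$$
3. Suppose that all clades have at most $b$ events, and that the classes have representatives that pairwise differ by at least $\tau$ on at least $Rb^3$ sets. Then property 2 also holds with $\emptyset$ in place of $S$, for other polynomials.

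Let $R_1$ be a large constant. Start with singleton classes, $h=0$ and $S=\emptyset$. Suppose that two models in different classes differ by more than $\gamma_{h+1}$ on fewer than $R_1$ sets disjoint from $S$. Then add one event from each such set to $S$, merge the two classes and increase $h$. There are fewer than $2k$ merges, and property 1 follows from the triangle inequality.

When merging stops, let $\mathcal F$ be the family of clades, of all the models, that are disjoint from $S$. Fix a representative of each class. For each pair of classes there are at least $R_1$ *witnesses*, that is, members of $\mathcal F$ on which the representatives differ by more than $\gamma_{h+1}$.

Give each witness a signature in $\mathcal F$. Its *shadow* is the set of members of $\mathcal F$ that meet the signature. A shadow has at most $M^2$ members and contains its witness, so at most $M^2$ witnesses share a shadow.

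The sunflower lemma [16] states that, for any $u$ and $z$, every sufficiently large family of sets of size at most $u$ contains $z$ sets whose pairwise intersections all equal one *core*. Their remaining parts, the *petals*, are disjoint. Apply it to the shadows of each pair of classes. Add to $S$ one event from each clade in each core. The added events meet at most $4k^2M^3$ members of $\mathcal F$, a bound independent of $R_1$.

If $R_1$ is large enough, we can now greedily choose $q$ witnesses for each ordered pair of classes, subject to three conditions: each witness lies in its own petal, no clade in that petal meets $S$, and all chosen petals are disjoint. Every chosen witness is then disjoint from $S$, and every clade disjoint from $S$ meets at most one chosen signature.

Write $\beta_i(U)=\mu_i(S\cup U)/\mu_i(S)$, which is at least $(\tau/2)^{LM}$ when $|U|\le M$. Write $\beta_I$ for the value at the representative of $I$. By (7), the $\sigma$-th signature for the pair $(I,J)$ has a subset $U_{J\sigma}$ on which $\log\beta_I$ and $\log\beta_J$ differ by at least $2^{-M}\gamma_{h+1}$. Put
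$$\phi_\sigma=\prod_{J\ne I}\big(x_{U_{J\sigma}}-\beta_J(U_{J\sigma})\big),\qquad \Delta_\sigma=\prod_{J\ne I}\big(\beta_I(U_{J\sigma})-\beta_J(U_{J\sigma})\big).$$

At most $M^2$ clades meet $T$. For all but $M^2$ indices $\sigma$, the factors of $\phi_\sigma$ and $x_T$ are therefore independent given $X_S=1$, in every model. For these indices,
$$\mathbb E_i[\phi_\sigma\, x_{S\cup T}]=\mu_i(S\cup T)\prod_{J\ne I}\big(\beta_i(U_{J\sigma})-\beta_J(U_{J\sigma})\big).$$
By property 1, $\beta_i=\beta_J+O(\xi)$ on these sets whenever $i\in J$. This proves (8).

For property 3, take signatures in the family of all clades. Call two events adjacent if they share a clade. A signature lies within distance 1 of its anchor, a ball of radius 3 has at most $(Mb)^3$ events, and an anchor serves at most $M$ witnesses. For large $R$, we can therefore choose all the required witnesses with anchors at distance more than 3 from each other and from $S$. No clade then meets two signatures, or a signature and $S$. The preceding computation applies without conditioning.

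*Step 3: accepted proposals are correct.* A *proposal* consists of a set $S$ with $|S|\le R_0$, together with at most $k$ weights $u_l\in[\tau^{LR_0+2},1]$ and $(L,\tau/2)$-regular length functions with moments $\mu'_l$. We accept it if the estimated moments satisfy
$$\Big|P[S\cup T]-\sum_lu_l\,\mu'_l(T)\Big|\le\alpha\qquad\text{for all }|T|\le R_0+(2k+1)M.$$
To define $\alpha$, take a large constant $A$ and set $\gamma_{2k}=\tau$, $\gamma_h=(\tau\gamma_{h+1})^A$ and $\alpha=\gamma_0$.

Consider an accepted proposal. Apply Step 2 to the proposed models together with the true models conditioned on $X_S=1$, and call the resulting set $S'$. Give the true models the coefficients $c_j=w_j\mu_j(S)$, and the proposed ones the coefficients $-u_l$. Let $\tilde\mu_i$ denote the moments of the models in this list. Summing (8) and using acceptance gives, for every class $I$ and every $|T|\le M$,
$$\Big|\sum_{i\in I}c_i\,\tilde\mu_i(S'\cup T)\Big|\le\frac{O(\alpha+\xi)}{\min_\sigma|\Delta_\sigma|}\le\tau^{A-O(1)}.\tag{9}$$

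Every term on the left has absolute value at least $\tau^{O(1)}$, with an exponent independent of $A$. For large $A$, each class must therefore contain both a true and a proposed model. By property 1, these agree within $\xi\le\tau/4$, except on the at most $4LR_0$ clades that meet $S\cup S'$. This proves part 1 for any accepted proposal.

For part 2, consider only proposals with $S=\emptyset$ and clades of size at most $b$. For large $R$, no class can contain two true subtypes. Each class thus has exactly one true and one proposed model. By property 3, (9) holds with $\emptyset$ in place of $S'$. Taking $T=\emptyset$ matches the weights. The other sets $T$ then match the moments up to order $M$, and (7) matches all lengths.

*Step 4: some proposal is accepted.* Apply Step 2 to the true subtypes alone, with new thresholds $\gamma_{2k}=\alpha$ and $\gamma_h=(\tau\gamma_{h+1})^A$. By (8), the median over $\sigma$ of
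$$\mathbb E_P[\phi_\sigma\, x_{S\cup T}]/\Delta_\sigma$$
is within $(\tau\alpha)^{A-O(1)}$ of $\sum_{i\in I}w_i\mu_i(S\cup T)$.

Its value at $T=\emptyset$, clipped at 1, gives a weight $u_I$. By property 1, dividing by $u_I$ gives the moments of the representative of $I$ conditioned on $X_S=1$, with an error of the same form. Step 1 recovers the corresponding lengths. For large $A$, the resulting proposal is accepted. Under the hypotheses of part 2, the classes are singletons, and property 3 lets us take $S=\emptyset$.

The set $S$, the polynomials and the numbers $\Delta_\sigma$ are described by a constant number of events and real numbers. The algorithm enumerates all such descriptions on a grid of mesh $\tau^{O(1)}$, runs the reconstruction for each, abandons it if regularity fails, and outputs the first accepted proposal. It uses only moments of bounded order, to accuracy $\tau^{O(1)}$. Hoeffding's inequality and a union bound give the stated sample size. ∎
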